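# Nearly matching bounds for worst-case scenery reconstruction on a half-line

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple random walk on the nonnegative integers reflects at a visibly marked origin and reports the colors of the sites it visits. We prove that $\exp(\exp(O(\sqrt{\log n\log\log n})))$ steps suffice to recover the first $n$ sites of an arbitrary two-coloring, and that $\exp(\exp(\Omega(\sqrt{\log n})))$ steps are necessary. The worst-case observation time therefore satisfies $\log\log T(n)=(\log n)^{1/2+o(1)}$. The same bounds hold on the $n$-cycle with one visible oriented edge. Computation is unrestricted. The upper bound uses the landmark and does not cover the unmarked cycle.

## 1 Introduction

A *scenery* is a sequence $x=(x_1,x_2,\dots)$ of bits. The origin carries a third symbol, $x_0=*$. Let $(Y_t)$ be simple random walk on $\mathbb Z$ with $Y_0=0$, and let $\mathcal R_m(x)$ be the law of the *record* $(x_{|Y_t|})_{0\le t\le m}$. The observer sees the colors in order, but not the directions of the steps.

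Let $T(n)$ be the least $m$ for which some estimator recovers $(x_1,\dots,x_n)$ from one record of $m$ steps, with probability at least $2/3$ for every scenery $x$. Logarithms are natural throughout.

**Theorem 1.1 (Worst-case observation time).** There are absolute constants $c,C>0$ such that, for all large $n$,
$$\exp\big(e^{c\sqrt{\log n}}\big)\le T(n)\le \exp\big(e^{C\sqrt{\log n\log\log n}}\big).\tag{1.1}$$

Thus $T(n)$ exceeds every quasipolynomial in $n$, yet is eventually smaller than $\exp(n^\alpha)$ for every $\alpha>0$. Both bounds come from estimates for short records. Let $\tau(n)$ be the minimum total variation distance $\mathrm{TV}(\mathcal R_{n^3}(x),\mathcal R_{n^3}(y))$ over sceneries that differ among their first $n$ sites.

**Theorem 1.2 (Separation of short records).** There are absolute constants $c,C>0$ such that, for all large $n$,
$$c\sqrt{\log n}\le\log\log\frac1{\tau(n)}\le C\sqrt{\log n\log\log n}.$$

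**Corollary 1.3 (Cycles with a landmark).** Let simple random walk start at site $1$ of a two-colored cycle with sites $1,\dots,n$. Suppose the observer also sees every crossing of the edge $\{n,1\}$ and its direction. The worst-case number of steps needed to recover the coloring obeys the bounds (1.1).

### 1.1 History and comparison with earlier results

Benjamini and Kesten studied when two sceneries can be distinguished from a record [1]. Matzinger reconstructed almost every random two-color scenery on $\mathbb Z$ [11]. For random sceneries with enough colors, Matzinger and Rolles showed that polynomially many observations recover a finite piece [13]. Without a landmark, worst-case reconstruction of sceneries on $\mathbb Z$ is impossible, by Lindenstrauss's indistinguishable family [10].

For periodic sceneries, Howard [8] and Matzinger and Lember [12] proved qualitative reconstruction theorems. Finucane, Tamuz and Yaari asked how many steps distinguishing and reconstruction require [6, Section 7]. Corollary 1.3 answers the reconstruction question for cycles with a landmark, up to a factor $\sqrt{\log\log n}$ in $\log\log T$. The elementary worst-case upper bound is $e^{O(n)}$, and we know of no published bound of the form $\exp(n^{o(1)})$.

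Our methods come from trace reconstruction. The OpenAI preprint [14] proved that $n^{\Omega(\log\log n)}$ deletion traces are necessary. It nests patterns with vanishing moments, whose first-order effect disappears when their position is uncertain. Our lower bound adapts that mechanism to a walk that can turn back. The resulting rate resembles the bound of Dudík and Schulman for reconstruction from subsequences [5].

Burudgunte, Valiant and Wang proved that quasipolynomially many deletion traces suffice [4], and the exponent was improved in [15]. We take the outline of the upper bound from [4]. It enlarges a window around the first discrepancy, uses one-sidedness to bound Fourier transforms from below, and compares second- and third-order statistics through a linearity test [2].

The argument of [4] multiplies local statistics by simulating several traces from a common position. It also uses the fact that traces are read from left to right. A random-walk record offers neither property. Overcoming this is the main contribution of this paper.

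### 1.2 Mechanism and proof structure

Deletions blur a distance $L$ by about $\sqrt L$, so each level in [14] squares the scale. A walk without drift blurs $L$ by a constant fraction of $L$. This changes both bounds.

For the lower bound, a distance $e^{-r}$ between two words can be reduced to $e^{-3r/2}$ while the length grows by only $r^{O(1)}$. About $\sqrt{\log n}$ such levels fit into length $n$.

For the upper bound, distances can be resolved to relative accuracy $1/K$ at cost $\exp(K^{O(1)})$. We enlarge the scale by a factor of about $K$ while multiplying the logarithm of the signal by $(\log n)^{O(1)}$. Balancing the two costs gives $\log K\asymp\sqrt{\log n\log\log n}$.

The induction carries operators in place of scalar statistics, since operators can be composed along a single path. This causes two difficulties. First, a jump between two factors goes left or right with equal weight. We separate the directions using total displacement, and treat short jumps by sliding one factor past the others. Second, each factor displaces the walker by an unobserved amount. We show that the unknown phase relating the two sceneries is essentially independent of the frequency dual to this displacement. The linearity test then applies.

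Section 2 states the invariant and Section 3 gives the analytic tools. Sections 4 and 5 prove the induction step. Section 6 constructs the hard pairs, and Section 7 proves the main results.

### 1.3 Operators and conventions

For $x\in\{0,1\}^{\mathbb Z}$, let $X_x$ be multiplication by $x$. Define matrices on $\mathbb Z$ by
$$V^g(t,u)=\mathbf 1_{u=t+g},\qquad J_g=\tfrac12(V^g+V^{-g}),\qquad P=J_1 .$$
Write
$$\langle\mu,M\mu'\rangle=\sum_{t,u}\mu(t)M(t,u)\mu'(u),\qquad \hat f(z)=\sum_tf(t)e^{-zt},\qquad \nabla f(t)=f(t)-f(t-1).$$
Functions may be complex valued. Implicit constants are absolute, and $n$ is always sufficiently large.

## 2 The induction and its scales

Put
$$\Lambda=\log n,\qquad K=\big\lceil e^{200\sqrt{\log n\log\log n}}\big\rceil,$$
$$\rho_i=(\Lambda K)^i,\qquad \ell_i=\rho_i/\Lambda^8,\qquad s_i=\Lambda^{1+500i}.$$
Then $K=n^{o(1)}$ and $\Lambda=K^{o(1)}$. If $\rho_i\le n$, then $i\le\log n/\log K$, and hence
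$$9^i+2\le s_i\le K^{1/20}.\tag{2.1}$$
We measure smoothness at scale $h>0$ by
$$\|f\|_h=\max_{0\le j\le K}\frac{h^j}{j!}\sup_t|\nabla^jf(t)| .$$

An *admissible kernel* of radius $U$ is an even function $k$ supported in $[-U,U]$ such that, for some $h$,
$$\|k\|_h\le1,\qquad U\le\min(2n,K^3h).$$
It acts by convolution.

A *probe* $M$ is a linear combination of words in the letter $X$ and admissible kernels, with coefficients of total absolute value at most $1$. Substituting $X_x$ for $X$ gives a matrix $M_x$. The *size* of $M$ is the largest number of letters in a word. Its *range* is the largest sum of the radii in a word. It is *bounded* if $|M_x(t,u)|\le1$ for all $x,t,u$.

If $M$ has range $\rho$, then $M_x(t,u)$ vanishes for $|t-u|>\rho$. It depends only on the colors within distance $\rho$ of $t$, and likewise of $u$. The adjoint of a probe is a probe.

Fix $x,y\in\{0,1\}^{\mathbb Z}$ with $x_t=y_t$ for $t<0$ and $x_0\ne y_0$.

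**Definition 2.1 (The level invariant).** A *level-$i$ witness* consists of a bounded probe $M$ and functions $\mu,\mu'$ with the following properties.

- The probe has size at most $9^i$ and range at most $\rho_i$.
- The functions are supported in $[-\rho_i,\rho_i]$ and satisfy $\|\mu\|_{\ell_i},\|\mu'\|_{\ell_i}\le1$.
- We have $|\langle\mu,(M_x-M_y)\mu'\rangle|\ge e^{-s_i}$.

**Proposition 2.2 (A witness at every scale).** A level-$i$ witness exists whenever $\rho_i\le n$.

At level zero take $M=X$ and $\mu=\mu'=\mathbf 1_{\{0\}}$.

For the step, fix $i$ with $\rho_{i+1}\le n$. In Sections 3–5 write $\rho,\ell,s$ for $\rho_i,\ell_i,s_i$, and put
$$R=10\rho,\quad L=K\rho,\quad W=L/\Lambda^5,\quad\lambda=L/\Lambda^6,\quad\Omega=s/R,\quad\varepsilon_j=e^{-\Lambda^js}.$$
For $1\le j\le500$ we have $\Lambda^js\le K^{1/20}$. Since $s\ge\log n$, we also have $n^{O(1)}\varepsilon_j\le\varepsilon_{j-1}$.

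## 3 Cutoffs, extrapolation, and one-sided transforms

**Lemma 3.1 (Smooth functions).** Let $h>0$.

(a) $\|fg\|_{h/2}\le\|f\|_h\|g\|_h$.

(b) If $f$ is supported in $[-U,U]$ and $|\zeta|\le1$, then $\|fe^{\zeta t}\|_{h/2}\le e^{O(|\zeta|(U+h+K))}\|f\|_h$.

(c) For every interval $I$ there is $\psi:\mathbb Z\to[0,1]$ with $\|\psi\|_h\le1$ that equals $1$ on $I$ and vanishes at distance more than $h\Lambda$ from $I$.

(d) If $\beta\ge0$ and $|\theta|\le\pi$, then
$$|\hat f(\beta+i\theta)|\le3\|f\|_h\,e^{-\min(K,\,h|\theta|/9)}\sum_{t\in\operatorname{supp}f+\{0,\dots,K\}}e^{-\beta t},$$
provided the last sum is finite.

*Proof.* Parts (a) and (b) follow from the discrete Leibniz rule, the bound $j+1\le2^j$, and $|\nabla^je^{\zeta t}|\le(2|\zeta|)^j|e^{\zeta t}|$.

For (c) we use the standard convolution of boxes [7, Section 1.3]. Convolve the uniform measures on $\{0,\dots,\lceil2h/j\rceil-1\}$ for $1\le j\le K$. The result is supported in an interval of length at most $2h(1+\log K)\le h\Lambda$. Placing one difference on each of the first $j$ factors shows that its $j$-th difference has $\ell^1$ norm at most $j!/h^j$. Convolve it with the indicator of a suitably enlarged interval.

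For (d), the transform of $\nabla^jf$ is $(1-e^{-z})^j\hat f(z)$, and $|1-e^{-\beta-i\theta}|\ge|\theta|/\pi$. Take $j=\lfloor\min(K,h|\theta|/9)\rfloor$. ∎

**Lemma 3.2 (Extrapolation on one interval).** Let $2\le j\le500$. Let $f$ be supported in an interval of length $U$, where $R\le U=O(L)$, and let $\sum|f|\le Q$. Suppose $|\hat f(i\theta)|\le Q\varepsilon_j$ on an interval $I$ of length $1/L$. Then $|\hat f(i\theta)|\le Q\varepsilon_{j-2}$ whenever $\operatorname{dist}(\theta,I)\le\Lambda^{j-2}s/U$.

*Proof.* Translate the support into $[-U,U]$. Put $S=\Lambda^{j-2}s$ and $d=\lceil20S\rceil$. Interpolate $\theta\mapsto\hat f(i\theta)$ at $d$ equally spaced points of $I$.

Each $\theta$ under consideration is within $2S/U$ of every node. The interpolation error is therefore at most $2Q(2S)^d/d!\le Qe^{-S}/2$. Each Lagrange basis polynomial has modulus at most $(2SLd/U)^d\le K^{2d}$. So the interpolant has modulus at most $dK^{2d}Qe^{-\Lambda^2S}\le Qe^{-S}/2$. ∎

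**Lemma 3.3 (Resolving a few short intervals).** Let $40\le j\le500$. Let $f$ be supported in an interval of length $O(L)$, with $\|f\|_{\ell/4}\le n^{O(1)}$. Suppose that $|f|\le\varepsilon_j$ outside at most four intervals of length $O(R)$, and that $|\hat f(i\theta)|\le\varepsilon_j$ for $|\theta|\le1/L$. Then $|f|\le\varepsilon_{j-30}$ everywhere.

*Proof.* Let $I=[0,1/L]$, and let the short intervals have length at most $C_1R$, with $C_1\ge1$. A *piece* is the restriction of $f$ to the union of some of them. The piece using all of them has transform at most $\varepsilon_{j-1}$ on $iI$.

Suppose a piece $f_1$ has transform at most $\varepsilon_k$ on $iI$, and that its intervals have a convex hull of length $U>20C_1R$. They then leave a gap of length at least $U/4$. Lemma 3.1(c), with $h=U/(5\Lambda)$, gives a cutoff $\psi$ that selects the intervals to the left of this gap. For $\theta\in I$,
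$$\widehat{\psi f_1}(i\theta)=\frac1{2\pi}\int_{-\pi}^{\pi}\hat\psi(i\phi)\hat f_1(i\theta-i\phi)\,d\phi .$$
For $|\phi|\le\Lambda^{k-2}s/U$, Lemma 3.2 bounds the second factor by $n^{O(1)}\varepsilon_{k-2}$. For other $\phi$, Lemma 3.1(d) bounds the first factor by $n^{O(1)}e^{-\Lambda^{k-3}s/45}$. Hence both $\psi f_1$ and $(1-\psi)f_1$ have transform at most $\varepsilon_{k-4}$ on $iI$.

After at most three splittings, each piece lies in an interval of length $O(R)$ and has transform at most $\varepsilon_{j-13}$ on $iI$. Apply Lemma 3.2 to each piece and add. This gives $|\hat f(i\theta)|\le\varepsilon_{j-16}$ for $|\theta|\le\Lambda^{j-16}s/R$.

Since $R/\ell=10\Lambda^8$, Lemma 3.1(d) gives $|\hat f(i\theta)|\le\varepsilon_{j-25}$ at all other $|\theta|\le\pi$. Fourier inversion finishes the proof. ∎

The next lemma is a form of the abrupt-start principle in [4].

**Lemma 3.4 (One-sided transforms are rarely small).** Let $1\le j\le100$. Let $f$ be supported in $[-R,\infty)$, with $\|f\|_{\ell/2}\le n^{O(1)}$ and $|f(t_0)|\ge\varepsilon_j$ for some $t_0\le R$. Let $0\le\beta\le\Omega$. Assume that $\beta\ge1/L$ or that $f$ is supported in $[-R,R]$. Then
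$$|\hat f(\beta+i\omega)|\ge\varepsilon_{2j+20}$$
for all $|\omega|\le4\Omega$ outside a set of measure $O(\Omega/\Lambda^2)$.

*Proof.* For a suitable constant $C$, the analytic function $h(z)=n^{-C}e^{-Rz}\hat f(z)$ is bounded by $1$ on $\operatorname{Re}z\ge\beta$. Put $S=\Lambda^js$.

Fourier inversion on the line $\operatorname{Re}z=S/R$ gives a point $z_0=S/R+i\theta$ with $|\theta|\le\pi$ and $|h(z_0)|\ge e^{-4S}$. Lemma 3.1(d) forces $|\theta|\le\Lambda^9S/R$.

The Poisson kernel of the half-plane $\operatorname{Re}z>\beta$ at $z_0$ is therefore at least $cR/(\Lambda^{18}S)$ on $|\omega|\le4\Omega$. Since $\log|h|$ is subharmonic and nonpositive,
$$\int_{-4\Omega}^{4\Omega}-\log|h(\beta+i\omega)|\,d\omega=O(\Lambda^{18}S^2/R)=O(\Lambda^{2j+18}s\,\Omega).$$
Apply Markov's inequality. ∎

## 4 One induction step: recovering directed jumps

Assume that a level-$i$ witness $(M,\mu,\mu')$ exists and that no level-$(i+1)$ witness does. We reach a contradiction at the end of Section 5.

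### 4.1 A smooth Hermitian probe

Put $U=\lceil2\rho\rceil$ and $k(t)=\frac12(\mu(t-U)+\mu(-t-U))$. Define $k'$ from $\mu'$ in the same way. These kernels are admissible.

The matrix $M_x-M_y$ vanishes when either index is less than $-\rho$. Consequently
$$\big(k(M_x-M_y)k'\big)(-U,-U)=\tfrac14\langle\mu,(M_x-M_y)\mu'\rangle .$$
Multiply $kMk'$ by a unimodular constant that makes this number positive, take the Hermitian part, and divide by $n^2$. Call the resulting probe $A$, and put $\Delta=A_x-A_y$.

The probe $A$ has range at most $R$ and size at most $9^i+2$. Each of its words begins and ends with a kernel of norm $\|\cdot\|_\ell\le1$. Placing differences on these kernels gives
$$|\nabla_t^a\nabla_u^bA_z(t,u)|\le a!\,b!\,\ell^{-a-b}\qquad(0\le a,b\le K)\tag{4.1}$$
for every coloring $z$. Expanding a diagonal difference shows that $a\mapsto A_z(t+a,u+a)$ has norm $\|\cdot\|_{\ell/2}\le1$. Finally,
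$$\Delta(t,u)=0\ \text{ if }\min(t,u)<-R,\qquad|\Delta(-U,-U)|\ge\varepsilon_1 .\tag{4.2}$$

### 4.2 Windows and chains

A *window* is a function $\varphi$ supported in $[-CL,CL]$ with $\|\varphi\|_{\lambda/C}\le1$. Statements about windows and about integers of size $O(L)$ are asserted for each fixed $C$ and all large $n$. Only finitely many values of $C$ are used.

Products of windows, and their translates by $O(L)$, are windows. For $|\zeta|\le1$, a window times $e^{\zeta t}$ is $e^{O(1+|\zeta|L)}$ times a window.

For $g_1,g_2=O(L)$, consider the chains $A$, $AJ_{g_1}A$ and $AJ_{g_1}AJ_{g_2}A$. Absorb each jump into an adjacent kernel, which remains admissible. After division by $n^2$, each chain $H$ is a bounded probe of size at most $9^{i+1}$ and range at most $\rho_{i+1}=\Lambda L$. Also $\ell_{i+1}=\lambda/\Lambda$. Since there is no level-$(i+1)$ witness,
$$|\langle\varphi,(H_x-H_y)\varphi'\rangle|\le n^2\varepsilon_{500}\qquad\text{for all windows }\varphi,\varphi'.\tag{4.3}$$

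For a tuple $g$ of zero, one or two integers, let $A^g$ be the directed chain $A$, $AV^{g_1}A$ or $AV^{g_1}AV^{g_2}A$, respectively. Define
$$E_\varphi(g;v)=\sum_t\varphi(t)\,(A^g_x-A^g_y)(t,t+v).$$
This vanishes unless $|v-\sum_jg_j|\le3R$.

**Proposition 4.1 (Directed chains agree).** For all windows $\varphi$, all $g_j=O(L)$ and all $v$, we have $|E_\varphi(g;v)|\le\varepsilon_{350}$.

*Proof. Separated jumps.* Let $f(v)$ be the sum of $E_\varphi((\pm g_j);v)$ over all choices of signs. It is supported in at most four intervals of length $6R$, and $\|f\|_\ell\le n^{O(1)}$ by (4.1).

For $|\theta|\le1/L$, apply (4.3) to $\varphi(t)e^{i\theta t}$ and $\psi(u)e^{-i\theta u}$, where the window $\psi$ equals $1$ at every contributing $u$. This gives $|\hat f(i\theta)|\le\varepsilon_{499}$. Lemma 3.3 then gives $|f|\le\varepsilon_{469}$.

Call $g$ *separated* if every nonempty subsum of its entries exceeds $3R$ in absolute value. In that case the interval for the all-plus signs is disjoint from the other intervals. Therefore
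$$|E_\varphi(g;v)|\le\varepsilon_{469}\qquad\text{for separated }g.\tag{4.4}$$
This includes the empty tuple.

*Averaging one factor.* Fix a window $w$ with $w(0)=1$. For $|\theta|\le1/L$ put
$$\bar A_x(t,\delta)=\sum_aw(a)e^{-i\theta a}A_x(t+a,t+a+\delta),$$
and define $\bar A_y$ likewise. These vanish for $|\delta|>R$. As functions of $t$, they have norm $n^{O(1)}$ at the smoothness scale of windows. By (4.4) for the empty tuple, $\bar A_x-\bar A_y=O(\varepsilon_{469})$ when $t=O(L)$.

*Sliding the last factor.* Write $g=(g',b)$, where $b$ is the last entry, and set
$$f(a)=w(a)E_\varphi((g',b+a);v+a).$$
Changing $a$ only translates the last factor of the chain along the diagonal. Hence $\|f\|_{\ell/4}\le n^{O(1)}$.

In $\hat f(i\theta)$ the last factor is replaced by $\bar A_x$ or $\bar A_y$. Replacing $\bar A_y$ by $\bar A_x$ gives
$$\hat f(i\theta)=\sum_{|\delta|\le R}E_{\varphi_\delta}(g';v-\delta-b)+O(n^{O(1)}\varepsilon_{469}),\qquad\varphi_\delta(t)=\varphi(t)\bar A_x(t+v-\delta,\delta).\tag{4.5}$$
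Each $\varphi_\delta$ is $n^{O(1)}$ times a window.

Suppose $g$ has one entry. Then (4.4) bounds $f(a)$ unless $|b+a|\le3R$, and (4.5) gives $|\hat f(i\theta)|\le\varepsilon_{468}$. Lemma 3.3, evaluated at $a=0$, yields $|E_\varphi(g;v)|\le\varepsilon_{438}$.

Suppose $g=(g_1,g_2)$ with $|g_1|>3R$. Then (4.4) bounds $f(a)$ unless $|g_2+a|\le3R$ or $|g_1+g_2+a|\le3R$. By the one-entry case, (4.5) gives $|\hat f(i\theta)|\le\varepsilon_{437}$. Lemma 3.3 yields $|E_\varphi(g;v)|\le\varepsilon_{407}$.

*Sliding the first factor.* For arbitrary $(g_1,g_2)$, set
$$f(a)=w(a)E_{\varphi(\cdot-a)}((g_1-a,g_2);v-a).$$
Now only the first factor moves, so again $\|f\|_{\ell/4}\le n^{O(1)}$. The preceding case gives $|f(a)|\le\varepsilon_{407}$ unless $|g_1-a|\le3R$.

Up to the error in (4.5), $\hat f(i\theta)$ equals $\sum_\delta E_{\varphi_\delta}(g_2;v-\delta-g_1)$, where now $\varphi_\delta(t+\delta+g_1)=\varphi(t)\bar A_x(t,\delta)$. Hence $|\hat f(i\theta)|\le\varepsilon_{437}$. Lemma 3.3 gives $|E_\varphi(g;v)|\le\varepsilon_{377}$. ∎

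## 5 Local phases and closure of the induction

### 5.1 Product identities

Put
$$\gamma=\Lambda^{200}s/L,\qquad N=e^{3\gamma W}=e^{3\Lambda^{195}s}.$$
Note that $\gamma R\le K^{-9/10}$.

For $j\in\{197,200\}$, write $a\approx_jb$ if $|a-b|\le e^{-c\Lambda^js}$ for an absolute constant $c>0$. Such relations survive multiplication by quantities of modulus $N^{O(1)}$. These include $n^{O(1)}$ and $\varepsilon_{64}^{-O(1)}$.

For a matrix $Z$, with $\operatorname{Re}\nu=\gamma$ and $|\operatorname{Re}\kappa|\le2/R$, define
$$Z_\nu(\kappa)=\sum_{t,u}Z(t,u)e^{-\nu t+\kappa(u-t)} .$$
Exchanging $t$ and $u$ gives
$$(Z^*)_{\bar\nu}(\kappa-\bar\nu)=\overline{Z_\nu(-\bar\kappa)}.\tag{5.1}$$
Windows next to a matrix act by multiplication, so $(\varphi Z\varphi')(t,u)=\varphi(t)Z(t,u)\varphi'(u)$.

**Lemma 5.1 (Exponential weights).** Let $k\in\{2,3\}$. Suppose that $\operatorname{Re}(\xi_{j-1}-\xi_j)=\gamma$ for $1\le j\le k$, that $|\xi_0-\xi_k|\le4\gamma$, and that $|\operatorname{Re}\xi_k|\le2/R$. For windows $\varphi,\varphi',w$,
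$$\Big|\sum_{g\in\mathbb Z^{k-1}}\sum_{t,u}\varphi(t)w(g_1)\varphi'(u)\,e^{-\xi_0t-\sum_j\xi_jg_j+\xi_ku}\,(A^g_x-A^g_y)(t,u)\Big|\le\varepsilon_{349}.$$

*Proof.* Put $u=t+v$. Only $g_j=O(L)$ and $|v-\sum g_j|\le3R$ contribute. For these, $|e^{\xi_kv-\sum\xi_jg_j}|\le e^{O(\gamma L)}$. The function $\varphi(t)\varphi'(t+v)e^{-(\xi_0-\xi_k)t}$ is $e^{O(\gamma L)}$ times a window. Apply Proposition 4.1 and sum over $g$ and $v$. ∎

Take $k=2$ and $(\xi_0,\xi_1,\xi_2)=(\kappa+\nu,\kappa,\kappa-\bar\nu)$. Let $w$ equal $1$ at every contributing $g_1$. The sum then factors, and for $|\operatorname{Re}\kappa|\le1/R$ we obtain
$$\big|(\varphi A_x)_\nu(\kappa)\,(A_x\varphi')_{\bar\nu}(\kappa-\bar\nu)-(\varphi A_y)_\nu(\kappa)\,(A_y\varphi')_{\bar\nu}(\kappa-\bar\nu)\big|\le\varepsilon_{349}.\tag{5.2}$$

Choose a real window $\chi$ that equals $1$ on $[-W,L]$ and vanishes outside $[-2W,L+W]$. Put
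$$F=\chi A_x,\qquad G=\chi A_y,$$
so that $F^*=A_x\chi$ and $G^*=A_y\chi$. The sums defining the transforms of these four matrices have total absolute value at most $N$. Since $e^{-\gamma L}=\varepsilon_{200}$, (4.2) gives
$$F_\nu(\kappa)-G_\nu(\kappa)\approx_{200}\Delta_\nu(\kappa).\tag{5.3}$$

Now let $\varphi$ be a window supported to the left of $-R$. Then $\varphi A_x=\varphi A_y$. Use (5.2) with $\varphi'=\chi$, together with (5.1) and (5.3). The result is
$$|\Delta_\nu(-\bar\kappa)|\ge\varepsilon_{64}\quad\Longrightarrow\quad|(\varphi A_x)_\nu(\kappa)|\le\varepsilon_{348}.\tag{5.4}$$
So the common past is invisible at frequencies where the discrepancy is visible.

### 5.2 One phase for each frequency

Let $\mathcal G$ be the set of $\omega\in[-\Omega,\Omega]$ such that
$$\Big|\sum_t\Delta(t,t)e^{-(\gamma+i\omega)t}\Big|\ge\varepsilon_{22}.$$
By (4.2) and Lemma 3.4, $\mathcal G$ omits a set of measure $o(\Omega)$ from $[-\Omega,\Omega]$.

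For $\omega\in\mathcal G$ and $\nu=\gamma+i\omega$, the function $\Delta_\nu$ is the transform of
$$f(\delta)=\sum_t\Delta(t,t-\delta)e^{-\nu t}.$$
This $f$ is supported in $[-R,R]$, with $\|f\|_\ell\le n^{O(1)}$ and $|f(0)|\ge\varepsilon_{22}$. A second use of Lemma 3.4 shows that, for $\beta\in\{0,\gamma\}$,
$$|\Delta_\nu(\beta+i\theta)|\ge\varepsilon_{64}\quad\text{for all }|\theta|\le4\Omega\text{ outside a set of measure }o(\Omega).\tag{5.5}$$

**Lemma 5.2 (Proportionality).** For each $\omega\in\mathcal G$ there is $c_\omega\in\mathbb C$, with $|c_\omega|\le N^2$ and $\operatorname{Re}c_\omega\approx_{200}1/2$, such that
$$F_\nu(\kappa)\approx_{197}c_\omega\Delta_\nu(\kappa),\qquad G_\nu(\kappa)\approx_{197}(c_\omega-1)\Delta_\nu(\kappa)$$
for $\nu=\gamma+i\omega$, $\operatorname{Re}\kappa\in\{0,\gamma\}$ and $|\operatorname{Im}\kappa|\le4\Omega$.

*Proof.* Let $\kappa_0\in i[-\pi,\pi]$ maximize $|\Delta_\nu|$ on the imaginary axis. The maximum is at least $|f(0)|\ge\varepsilon_{22}$, so Lemma 3.1(d) gives $|\kappa_0|\le\Lambda^{31}\Omega$.

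Let $\mathbb D(r)$ be the closed disc of radius $r$ about $\kappa_0$. It is invariant under $\kappa\mapsto-\bar\kappa$. Bernstein's inequality gives $|\Delta_\nu^{(j)}(\kappa_0)|\le R^j|\Delta_\nu(\kappa_0)|$. Hence $|\Delta_\nu|\ge\varepsilon_{22}/2$ on $\mathbb D(1/(4R))$, and (5.4) applies throughout this disc.

*Moving the cutoff.* We claim that
$$(F^*)_\nu\approx_{200}F_\nu,\qquad(G^*)_\nu\approx_{200}G_\nu\qquad\text{on }\mathbb D(1/(8R)).\tag{5.6}$$
The entries of $F^*-F$ vanish unless $t\ge L-R$ or $t\in[-2W-R,-W+R]$. The first region contributes at most $n^{O(1)}\varepsilon_{200}$.

Choose a window $\varphi_0$ that equals $1$ on the second region and is supported in $[-3W,-W/2]$. The transform of $\varphi_0\chi A_x$ is bounded by (5.4). Fourier inversion of $\chi$ gives
$$(\varphi_0A_x\chi)_\nu(\kappa)=\frac1{2\pi}\int_{-\pi}^\pi\hat\chi(i\theta)\,(\varphi_0e^{i\theta t}A_x)_\nu(\kappa+i\theta)\,d\theta .$$
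For $|\theta|\le\Lambda^{210}s/L$, the point $\kappa+i\theta$ lies in $\mathbb D(1/(4R))$. There (5.4) bounds the second factor by $e^{O(\Lambda^{210}s)}\varepsilon_{348}$. For other $\theta$, Lemma 3.1(d) bounds the first factor by $\varepsilon_{203}$, and the second is at most $N^2$. This proves (5.6) for $F$. The proof for $G$ is the same.

*A small period.* Fix $\kappa\in\mathbb D(1/(12R))$, and put $p=\overline{F_\nu(-\bar\kappa)}$ and $q=\overline{G_\nu(-\bar\kappa)}$. By (5.3), $|p-q|\ge\varepsilon_{23}$.

Apply (5.2) with both windows equal to $\chi$, first at $(\nu,\kappa)$ and then at $(\bar\nu,\kappa-\bar\nu)$. By (5.1) and (5.6),
$$pF_\nu(\kappa)\approx_{200}qG_\nu(\kappa),\qquad pF_\nu(\kappa-2\gamma)\approx_{200}qG_\nu(\kappa-2\gamma).$$
The function $c=F_\nu/\Delta_\nu$ is analytic and bounded by $N^2$ on $\mathbb D(1/(4R))$. By (5.3), the last display becomes
$$c(\kappa)\approx_{200}\frac q{q-p}\approx_{200}c(\kappa-2\gamma).$$
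Set $c_\omega=c(\kappa_0)$. At $\kappa=\kappa_0$ the first relation reads $|c_\omega|^2\approx_{200}|c_\omega-1|^2$. This gives $\operatorname{Re}c_\omega\approx_{200}1/2$.

*From a period to a constant.* Let $\eta\approx_{200}0$ bound $|c(\kappa)-c(\kappa-2\gamma)|$ on $\mathbb D(1/(12R))$. Put $m(r)=\max_{\mathbb D(r)}|c'|$. Compare $c'$ with its difference quotient, and bound $c''$ by Cauchy's estimate at radius $8\gamma$. This gives
$$m(r)\le\frac\eta{2\gamma}+\frac14\,m(r+10\gamma)\qquad\big(r\le1/(12R)\big).$$
Starting at $r=1/(24R)$, we can iterate at least $\sqrt K$ times. Since $m(1/(8R))\le8RN^2$, it follows that $m(1/(24R))\approx_{200}0$. Hence $F_\nu-c_\omega\Delta_\nu\approx_{200}0$ on $\mathbb D(1/(24R))$.

On each line $\operatorname{Re}\kappa\in\{0,\gamma\}$, this difference is the Fourier transform of a sequence on $[-R,R]$ with $\ell^1$ norm at most $N^3$. Lemma 3.2, with $j=199$, bounds it by $N^3\varepsilon_{197}$ when $|\operatorname{Im}(\kappa-\kappa_0)|\le\Lambda^{197}\Omega/2$. This range contains $|\operatorname{Im}\kappa|\le4\Omega$. The statement for $G$ follows from (5.3). ∎

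### 5.3 The cubic identity and the contradiction

Put $B(\omega)=1-1/c_\omega$ for $\omega\in\mathcal G$. By Lemma 5.2,
$$|B(\omega)|\approx_{200}1,\qquad|B(\omega)-1|\ge N^{-2}.\tag{5.7}$$

**Lemma 5.3 (Multiplicativity).** If $\omega_1,\omega_2,\omega_3\in\mathcal G$ and $|\omega_1+\omega_2-\omega_3|\le\gamma$, then $B(\omega_1)B(\omega_2)\approx_{197}B(\omega_3)$.

*Proof.* Put $\nu_j=\gamma+i\omega_j$. By (5.5), there is $|\theta|\le\Omega$ for which each of
$$\Delta_{\nu_1}(i\theta+\nu_2),\qquad\Delta_{\nu_2}(i\theta),\qquad\Delta_{\nu_3}(i\theta)$$
has modulus at least $\varepsilon_{64}$.

Apply Lemma 5.1 with $k=3$, $\varphi=\varphi'=\chi$, a window $w$ equal to $1$ on $[-2L,2L]$, and
$$(\xi_0,\xi_1,\xi_2,\xi_3)=(i\theta+\nu_1+\nu_2,\ i\theta+\nu_2,\ i\theta,\ i\theta-\bar\nu_3).$$
By (5.1), the contribution of $x$ is
$$\sum_{t,p}F(t,p)e^{-\xi_0t+\xi_1p}\;\big(w(\cdot-p)A_x\big)_{\nu_2}(i\theta)\;\overline{F_{\nu_3}(i\theta)} .$$
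For every contributing $p$, the function $w(\cdot-p)-\chi$ vanishes on $[-W,L]$. This interval has more than $K$ sites, so the part to its left is at most twice a window, and (5.4) applies to it. The part to its right contributes at most $n^{O(1)}\varepsilon_{200}$.

The middle factor is therefore $\approx_{200}F_{\nu_2}(i\theta)$, uniformly in $p$. Treating $y$ in the same way gives
$$F_{\nu_1}(i\theta+\nu_2)F_{\nu_2}(i\theta)\overline{F_{\nu_3}(i\theta)}\approx_{200}G_{\nu_1}(i\theta+\nu_2)G_{\nu_2}(i\theta)\overline{G_{\nu_3}(i\theta)} .$$
Substitute Lemma 5.2 and divide by the three values of $\Delta$. Each $c_{\omega_j}$ has modulus at least $1/3$, so we may divide by these as well. We obtain $B(\omega_1)B(\omega_2)\overline{B(\omega_3)}\approx_{197}1$. ∎

*Proof of Proposition 2.2.* Write $\approx$ for $\approx_{197}$. Let $a,b,a',b'\in\mathcal G\cap[-\Omega/4,\Omega/4]$ satisfy $|a+b-a'-b'|\le\gamma$. Since $\mathcal G$ has nearly full measure, there is $|z|\le\Omega/4$ with $z,\ z+a,\ z+a',\ z+a+b\in\mathcal G$. Four uses of Lemma 5.3 give
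$$B(z)B(a)B(b)\approx B(z+a+b)\approx B(z)B(a')B(b').$$
Thus $B(a)B(b)\approx B(a')B(b')$.

Every point of $[-\Omega/8,\Omega/8]$ is a sum of two points of $\mathcal G\cap[-\Omega/4,\Omega/4]$. This interval can be crossed in $O(1+\Omega/\gamma)=O(K)$ steps of length at most $\gamma$. The errors add, so $B(a)B(b)\approx B(a')B(b')$ whenever both sums lie in this interval.

Take $\omega\in\mathcal G$ with $|\omega|\le\Omega/16$, and write $\omega=a+b$ as above. Then
$$B(\omega)\approx B(a)B(b)\approx B(\omega)^2 .$$
Hence $B(\omega)\approx1$, which contradicts (5.7). A level-$(i+1)$ witness therefore exists. ∎

## 6 Nearly indistinguishable palindromes

This section is independent of Sections 2–5 and uses its own notation.

A *cell* is a binary palindrome $a=a_0\cdots a_k$ with $k\ge2$ and $a_0=a_k=1$. Its length is $|a|=k$. Cells are concatenated by identifying adjacent endpoints.

Start a walk at an endpoint, make it step inside, and record its colors until it next visits an endpoint. Let $\mathsf r_a$ and $\mathsf c_a$ be the subprobability laws of this record on the events of returning and crossing. Their masses are $1-1/|a|$ and $1/|a|$. Because $a$ is a palindrome, they do not depend on the starting endpoint.

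We regard these laws as elements of the Banach algebra of summable functions on words, with the product induced by concatenation. Define
$$e(a,b)=|a|\big(\|\mathsf r_a-\mathsf r_b\|_1+\|\mathsf c_a-\mathsf c_b\|_1\big).$$

**Lemma 6.1 (Initial pair).** For $a=10^{k-1}1$ and $b=10^{k+1}1$, we have $e(a,b)\to0$ as $k\to\infty$.

*Proof.* Every returning path for $a$ is also one for $b$, with the same record. Hence $\|\mathsf r_a-\mathsf r_b\|_1=O(k^{-2})$.

A crossing record is determined by its duration. It remains to show that the conditional crossing times $\theta_k$ and $\theta_{k+2}$ have total variation distance $o(1)$.

The conditioned walk steps up from $j$ with probability $(j+1)/(2j)$, whatever the value of $k$. So $\theta_{k+2}$ has the law of $\theta_k+Z$, where $Z$ is even and independent of $\theta_k$. It is stochastically at most the time simple random walk takes to climb two steps.

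By Cramer's rule, the generating function of $\theta_k$ is proportional to
$$z^k\prod_{1\le j<k/2}\big(1-z^2\cos^2(\pi j/k)\big)^{-1};$$
compare [9]. Thus $\theta_k$ has an independent summand equal to twice a geometric variable with ratio $\cos^2(\pi/k)$. The distance is at most $\mathbb E\min(1,Z\sin^2(\pi/k))$, which tends to zero. ∎

**Lemma 6.2 (One amplification).** Let $r$ be a sufficiently large integer. Let $a,b$ be cells, neither a prefix of the other, with $|b|\le2|a|$ and $e(a,b)\le e^{-r}$. Then there are distinct cells $a',b'$ with
$$|a'|=|b'|\le5r^5|a|,\qquad e(a',b')\le e^{-\lceil3r/2\rceil}.$$

*Proof. The words.* Put $J=r^3$ and $H=2r^5+1$. We use the classical pigeonhole argument for equal power sums; see [3]. The power sums of orders $0,\dots,r-1$ of a subset of $\{1,\dots,J\}$ take at most $(2J)^{r^2}<2^J$ values. So two distinct subsets have the same power sums.

For each of these subsets, start from $H$ copies of $a$. Replace the copies numbered $(H+1)/2\pm2j$ by $b$, for every $j$ in the subset. The resulting words $a',b'$ are distinct palindromes of equal length, at most $2H|a|$.

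Let $\sigma_i$ be the difference of their replacement indicators at copy $i$. Taylor's theorem gives
$$\Big|\sum_i\sigma_ie^{\sqrt{-1}\,\theta i}\Big|\le\frac{2J}{r!}\qquad\text{if }\operatorname{dist}(\theta,\pi\mathbb Z)\le\frac1{2J}.\tag{6.1}$$

*The expansion.* Call the endpoints of the cells *nodes*, and number them $0,\dots,H$. For a word $w$ made of $H$ cells, let $Q_w(i,j)$ be the subprobability law of the record from interior node $i$ to the next visit to a node, when that node is $j$. Restrict $i,j$ to $\{1,\dots,H-1\}$, and put $\Gamma_w=\sum_{m\ge0}Q_w^m$.

The norm of an entry of $\Gamma_w$ is an expected number of visits before exit. It is therefore at most $|w|\le2H|a|$. When the first and last cells of $w$ are $a$,
$$\mathsf r_w=\mathsf r_a+\tfrac12\mathsf c_a\Gamma_w(1,1)\mathsf c_a,\qquad\mathsf c_w=\tfrac12\mathsf c_a\Gamma_w(1,H-1)\mathsf c_a .\tag{6.2}$$

Let $Q,\Gamma$ correspond to $a^H$, and put $D_w=Q_w-Q$. Replacing cell $i$ adds a $2\times2$ block on the nodes $i-1,i$. This block does not depend on $i$, and its entries have total norm $e(a,b)/|a|$. We have
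$$\Gamma_w=\Gamma+\Gamma D_w\Gamma+\Gamma D_w\Gamma_wD_w\Gamma .$$
By (6.2) and $\|\mathsf c_a\|_1=1/|a|$, the last term contributes $O(H^6e(a,b)^2)$ to $e(a',b')$.

*The linear term.* Let $\Pi$ be the transition matrix of simple random walk killed at $0$ and $H$. Then $Q=\mathsf r_aI+\mathsf c_a\Pi$, so
$$\Gamma=\sum_{m\ge0}\big((1-\mathsf r_a)^{-1}\mathsf c_a\big)^m(1-\mathsf r_a)^{-1}\,\Pi^m .$$
Every coefficient here has norm $|a|$. The difference of the two linear terms therefore contributes $O(H\Theta\,e(a,b))$ to $e(a',b')$, where
$$\Theta=\max_{\substack{\alpha,\beta\in\{0,1\}\\ z\in\{1,H-1\}}}\ \sum_{m,m'\ge0}\Big|\sum_i\sigma_i\,\Pi^m(1,i-\alpha)\,\Pi^{m'}(i-\beta,z)\Big| .$$

The nodes next to replaced cells are at distance at least $H/3$ from $1$ and $H-1$. At such nodes, Hoeffding's inequality bounds the total contribution of the times $m\le r^8$ to either kernel by $e^{-cr^2}$. For later times use
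$$\Pi^m(z,i)=\frac2H\sum_{k=1}^{H-1}\cos^m\frac{\pi k}H\,\sin\frac{\pi kz}H\,\sin\frac{\pi ki}H .$$
Frequencies farther than $1/(4J)$ from $\pi\mathbb Z$ contribute $O(e^{-m/(32J^2)})$. Their sum over $m>r^8$ is also at most $e^{-cr^2}$.

The remaining frequencies have coefficients of total absolute value $O(H^2)$, summed over $m$. Products of two of them fall in the range of (6.1). Hence
$$\Theta=O\big(H^4J/r!+H^2Je^{-cr^2}\big)\le e^{-r}.$$
Altogether $e(a',b')=O(r^{30}e^{-2r})$, which proves the lemma. ∎

Fix a large $r$, start from Lemma 6.1, and apply Lemma 6.2 $j$ times. The resulting cells have equal length $e^{O(j^2)}$ and satisfy $e(a,b)\le\exp(-(3/2)^j)$. Taking $j$ to be a small multiple of $\sqrt{\log n}$ gives distinct cells with
$$|a|=|b|\le n-2,\qquad e(a,b)\le\exp\big(-e^{c\sqrt{\log n}}\big).\tag{6.3}$$

## 7 Genuine records and testing

We return to the notation of Section 2. The *weight* of a polynomial is the sum of the absolute values of its coefficients.

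**Lemma 7.1 (Simulating a kernel).** Every admissible kernel is within $e^{-\sqrt K}$, in operator norm on $\ell^2(\mathbb Z)$, of a polynomial in $P$ of degree at most $n^2K^6$ and weight at most $e^{K^7}$.

*Proof.* Let $k$ have radius $U$ and smoothness scale $h$. We may assume $h\le2n$. We have $k=\sum_gk(g)\mathsf T_{|g|}(P)$, where the Chebyshev polynomial $\mathsf T_g$ has weight at most $3^g$. If $h\le K^2$, then $U\le K^5$ and this expression suffices.

Otherwise put $m=\lceil(h/K)^2\rceil$. The operator $((I+P)/2)^m$ has weight $1$ and symbol $\zeta=\cos^{2m}(\theta/2)\in[0,1]$. The symbol of $k$ is
$$\Phi(\zeta)=\sum_gk(g)\,\mathsf T_{|g|}(2\zeta^{1/m}-1).$$
If $\zeta\le3/4$, then $|\theta|\ge m^{-1/2}\ge K/(2h)$. In that range Lemma 3.1(d) gives $|\Phi(\zeta)|\le n^{O(1)}e^{-K/18}$.

The function $\Phi$ is analytic on the disc $|\zeta-1|\le3/4$. The inequality $|\mathsf T_g(1+z)|\le e^{g\sqrt{2|z|}}$ bounds it there by $e^{O(K^4)}$. Its Taylor polynomial $p$ of degree $K^5$ at $1$ therefore approximates it within $e^{-K}$ on $[1/2,1]$. This polynomial has weight $e^{O(K^5)}$.

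Let $q(\zeta)=\Pr\{\mathrm{Bin}(K^6,\zeta)\ge5K^6/8\}$. This is a polynomial of weight at most $3^{K^6}$ with values in $[0,1]$. It is within $e^{-K^6/32}$ of $0$ on $[0,1/2]$, and of $1$ on $[3/4,1]$.

Thus $|pq-\Phi|\le e^{-\sqrt K}$ on $[0,1]$. Substituting $((I+P)/2)^m$ into $pq$ proves the lemma. ∎

*Proof of Theorem 1.2.* Let two sceneries first differ at $d\le n$. Extend them evenly to $\mathbb Z$, with value $0$ at the origin, and call the extensions $\tilde x,\tilde y$.

Let $i$ be the largest level with $\rho_i\le d/10$. If there is none, use the explicit level-zero witness. Apply Proposition 2.2 after erasing the negative half-line and translating $d$ to $0$. From the witness $(M,\mu,\mu')$ define
$$k(t)=\tfrac12\big(\mu(t-d)+\mu(-t-d)\big),$$
and define $k'$ similarly. Their radii are at most $2d\le20\Lambda K\rho_i\le K^3\ell_i$, so they are admissible.

The probe $M$ cannot connect the positive and negative parts of these supports. By reflection symmetry, the two parts contribute equally. Therefore
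$$\big|(kM_{\tilde x}k')(0,0)-(kM_{\tilde y}k')(0,0)\big|\ge\tfrac12e^{-s_i}.$$

Replace every kernel using Lemma 7.1. By (2.1), each word has at most $K^{1/20}$ letters, and each letter has operator norm at most $5n$. The total error is $o(e^{-s_i})$. The resulting polynomial in $X$ and $P$ has weight at most $e^{K^8}$ and degree in $P$ at most $n^3$.

The $(0,0)$ entry of a monomial with $m$ letters $P$ is the probability of an observable event. That event asks for color $1$ at prescribed times and for the symbol $*$ at time $m$. It follows that
$$\tau(n)\ge\tfrac14e^{-s_i-K^8}\ge e^{-K^9}.\tag{7.1}$$

For the other bound, write the cells of (6.3) from site $1$ onward and color all later sites $0$. This gives sceneries $x,y$ that differ among their first $n$ sites. Couple the two walks outside the cell. For each excursion into the cell, optimally couple the record and the exit side. Each excursion fails to couple with probability at most $e(a,b)$. So for every $m$,
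$$\mathrm{TV}(\mathcal R_m(x),\mathcal R_m(y))\le m\exp\big(-e^{c\sqrt{\log n}}\big).\tag{7.2}$$
Take $m=n^3$ and decrease $c$. ∎

*Proof of Theorem 1.1.* An estimator that succeeds with probability $2/3$ on both sceneries in (7.2) forces their total variation distance to be at least $1/3$. This gives the lower bound.

For the upper bound, repeatedly take $n^3$ steps from a visit to the origin and then wait for a return. This produces independent samples of $\mathcal R_{n^3}(x)$. The total waiting time for $q$ samples is stochastically at most the time simple random walk takes to descend $qn^3$ sites. So $O((qn^3)^2)$ steps supply them with probability at least $0.9$.

The law of a sample depends only on the first $n^3$ colors. For each pair of candidates in $\{0,1\}^{n^3}$ with different $n$-prefixes, fix an event attaining their total variation distance. With $q=O(n^3/\tau(n)^2)$, Hoeffding's inequality puts all the empirical frequencies of these events within $\tau(n)/3$ of their probabilities, with probability at least $0.9$.

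Output the prefix of any candidate whose probabilities match all these frequencies to that accuracy. The true coloring qualifies, and no candidate with a wrong prefix does. The success probability is at least $0.8$, and (7.1) gives $T(n)\le e^{K^{10}}$. ∎

*Proof of Corollary 1.3.* The coupling in (7.2) applies unchanged on the cycle and gives the lower bound.

For the upper bound, the visible crossings cut the record into excursions through $x_1\cdots x_n$. The entrance and exit sides of each excursion are known. A crossing in a prescribed direction occurs in expected time $O(n^2)$. So $O(mn^2)$ steps supply $m$ excursions from each end with probability at least $0.99$.

By the strong Markov property, these excursions form two independent lists of independent samples. They suffice to simulate $m$ steps of the half-line walk on the scenery $x_1\cdots x_n00\cdots$. Apply the estimator above with $m=\lceil e^{K^{10}}\rceil$. ∎
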